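# Singular limits of neural network iterates with growing width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the smoothness of the limit, as $r\to\infty$, of the iterates $L_{m_r}\cdots L_{m_1}f$ of the logistic and hyperbolic tangent neural network operators, for bounded continuous $f$ on the line. We assume that the ratios $m_{i+1}/m_i$ have lower limit above $3/2$, or converge to a limit above $1$. Put $\delta_i=1-2m_i/m_{i+1}$. If $\sum\delta_i^2=\infty$, the limit has zero derivative almost everywhere, for every $f$. If $\sum\delta_i^2<\infty$, it is locally absolutely continuous. The iterates preserve the modulus of continuity up to a constant independent of $r$ exactly when $\sum|\delta_i|<\infty$. Under exact doubling the limit is $C^2$, and its third derivative vanishes almost everywhere.

**2010 AMS Mathematics Subject Classification:** 41A36, 41A25, 26A30, 42A55.

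**Keywords and Phrases:** iterated neural network operators, singular function, global smoothness preservation, Riesz product.

## 1 Introduction

Anastassiou [2] studied the iterates $L_{m_r}\cdots L_{m_1}$ of quasi-interpolation neural network operators whose widths $m_i$ may grow from cycle to cycle. The logistic operators go back to Chen and Cao [7]. Theorem 18 of [2] bounds the error by the sum of the errors of the single cycles. Theorem 19 there gives a partial smoothness preservation estimate for equal widths, with an additive term proportional to $r$.

When the widths grow geometrically, the process can be continued forever. Every finite stage is real analytic, and the limit approximates $f$ at the same Jackson rate as the first cycle. We ask how smooth this limit is.

The answer depends on how closely the widths double. If $m_{i+1}/m_i\to q>1$ and $q\ne2$, every nonconstant, nondecreasing, bounded continuous function is turned into a strictly increasing singular function. If the ratios tend to $2$, square summability of the deviations is necessary and sufficient for absolute continuity. Summability is necessary and sufficient for global smoothness preservation in the sense of [3], uniformly in $r$.

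We have not found this question in the literature. Acu and Raşa [1] treat shape preservation and limits of powers at a fixed width, for compactly supported kernels. Costarelli [8] proves density results for a different multilayer construction. Closest in spirit is the theory of nonstationary subdivision, where Charina, Conti, Guglielmi and Protasov [6] relate Hölder regularity to the decay of sum rule defects. Their grids are nested and have a fixed dilation. Ours need not be nested, so each cycle shifts the frequencies created by the earlier ones.

The square summability criterion is modelled on the dichotomies of Kakutani [10] and Zygmund [12, Ch. V], although our limits are not given as products. We also use Carleson's criterion for absolute continuity [5], whose short proof is included, and Sidon's device of testing against Riesz products [12, Ch. VI].

## 2 Basics

Let $\lambda\in\{1,2\}$, $\sigma(x)=1/(1+e^{-\lambda x})$, $\rho=\sigma'$, and
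$$\phi(x)=\tfrac12\big(\sigma(x+1)-\sigma(x-1)\big),\qquad L_mf(x)=\sum_{k\in\mathbb Z}f(k/m)\,\phi(mx-k).$$
For $\lambda=1,2$ these are the univariate operators $\overline G_m,\overline F_m$ of [2]. We apply them to bounded functions and to Lipschitz functions. By telescoping, the even and the odd $k$ each contribute $1/2$ to $\sum_k\phi(t-k)$. We write $\omega_1$ for the modulus of continuity and $C_B(\mathbb R)$ for the bounded continuous functions.

Put $e_\xi(x)=e^{2\pi\mathrm i\xi x}$, $\hat g(t)=\int ge_{-t}$ and $\kappa=2\pi^2/\lambda$. Then
$$\hat\rho(t)=\frac{\kappa t}{\sinh\kappa t},\qquad \hat\phi=s\hat\rho,\qquad\text{where } s(t)=\frac{\sin2\pi t}{2\pi t}.$$
We have $\cosh\kappa>9600$, $\hat\rho(2)=\hat\rho(1)/\cosh\kappa$, $\sum_{n\ne0}\hat\rho(n)<0.003$ and $\sum_{n\ge2}\hat\rho(n)<1.001\hat\rho(2)$. Moreover
$$\hat\rho(t)\ge e^{-\kappa^2t^2/6},\qquad s(t)\ge e^{-8t^2}\quad(|t|\le1/3).\tag{1}$$

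Throughout, $m_1<m_2<\cdots$ are positive integers, $q_j=m_{j+1}/m_j$, and $\inf q_j>1$. Set $\delta_j=1-2/q_j$, $\Lambda_j=m_j^{-1}\mathbb Z$, and
$$D_jg(y)=\tfrac{m_j}2\big(g(y+\tfrac1{m_j})-g(y-\tfrac1{m_j})\big),\qquad \chi_j(t)=\tfrac{q_j}2\big(\sigma(t+\tfrac1{q_j})-\sigma(t-\tfrac1{q_j})\big).$$
Summation by parts gives
$$(L_{m_j}g)'(x)=\sum_{y\in\Lambda_j}D_jg(y)\rho(m_j(x-y)),\qquad D_{j+1}L_{m_j}g(z)=\sum_{y\in\Lambda_j}D_jg(y)\chi_j(m_j(z-y)).\tag{2}$$
So $L_m$ preserves monotonicity and maps bounded functions to Lipschitz functions. Poisson summation gives
$$L_m\mathrm{id}=\mathrm{id}+\frac1m\sum_{n\ne0}\frac{\hat\rho(n)}{2\pi\mathrm in}e_{nm},\qquad D_{j+1}L_{m_j}\mathrm{id}=1+\theta_j,\quad \theta_j=\sum_{n\ne0}\hat\rho(n)s(n/q_j)e_{nm_j}.\tag{3}$$
For $n\ne0$,
$$|s(n/q_j)|\le|s(1/q_j)|\le\min\{1,\ q_j-1,\ q_j|\delta_j|/2\}.\tag{4}$$
In particular, the ripple $\theta_j$ disappears when $q_j=2$.

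**Lemma 1** *(a) For Lipschitz $g$,*
$$\mathrm{Lip}(L_{m_r}\cdots L_{m_j}g)\le2\,\mathrm{Lip}(g)\prod_{l=j}^{r-1}(1+\|\theta_l\|_\infty)\le2(m_r/m_j)^{1/100}\mathrm{Lip}(g).$$

*(b) For bounded or Lipschitz $g$, the limit $T_jg=\lim_rL_{m_r}\cdots L_{m_j}g$ exists uniformly, and $\|T_jg-g\|_\infty\le C\,\mathrm{Lip}(g)/m_j$.*

*(c) For $y\in\Lambda_j$, the function $T_{j+1}[\sigma(m_j(\cdot-y))]$ is the distribution function of a probability measure $\nu_{j,y}$, and*
$$\nu_{j,y}\{z:|z-y|>t\}\le Ce^{-m_jt/2},\qquad dT_jg=\frac1{m_j}\sum_{y\in\Lambda_j}D_jg(y)\,\nu_{j,y}.\tag{5}$$
*The constants depend only on $\inf q_j$.*

**Proof.** Part (a) follows from (2) and (3), since $\|\theta_l\|_\infty\le0.003\min(1,q_l-1)\le q_l^{1/100}-1$.

We have $\|L_mg-g\|_\infty\le C\,\mathrm{Lip}(g)/m$. By (a), consecutive iterates therefore differ by $O(m_r^{-99/100})$. The bound in (b) follows by telescoping, as in [2].

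For $|a|\le m/2$ we have $L_m(e^{a\,\cdot})\le(1+C|a|/m)e^{a\,\cdot}$. Hence
$$L_{m_r}\cdots L_{m_j}(e^{a\,\cdot})\le Ce^{a\,\cdot}\qquad(|a|\le m_j/2).\tag{6}$$
Since $\sigma(t)\le e^{t/2}$ and $1-\sigma(t)\le e^{-t/2}$, the tail estimate follows. Finally, integrate the first identity in (2) and apply $T_{j+1}$ termwise, which (6) permits. ■

**Remark 2** Write $T=T_1$, $H_j=T_j\mathrm{id}$, $\mu_j=dH_j$, $H=H_1$ and $\mu=\mu_1$. These measures are $1$-periodic. By (3) and (5),
$$\tfrac12\mu_{j+1}\le\mu_j\le2\mu_{j+1},\qquad |dTf|\le C_f\,\mu\quad\text{for bounded }f.$$
So it suffices to study $\mu$, and we may discard finitely many widths. With $v_j=D_jL_{m_{j-1}}\cdots L_{m_1}\mathrm{id}>0$ and $v_1=1$, we have
$$\mu=\frac1{m_j}\sum_{y\in\Lambda_j}v_j(y)\nu_{j,y},\qquad \nu_{j,y}=\frac1{q_j}\sum_{z\in\Lambda_{j+1}}\chi_j(m_j(z-y))\,\nu_{j+1,z}.\tag{7}$$

## 3 Preparatory Results

### 3.1 Ratios that do not tend to two

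Let $p_n$ be a probability vector on $\Lambda_n$, and let $\nu=\sum_yp_n(y)\nu_{n,y}$. The second identity in (7) defines probability vectors $p_j$ on $\Lambda_j$, for $j\ge n$, with $\nu=\sum_yp_j(y)\nu_{j,y}$. Put
$$V_j(\xi)=\sum_yp_j(y)e_{-\xi}(y).$$
This function is $m_j$-periodic, $V_j(0)=1$, $|V_j|$ is even and at most $1$, and $V_j(\xi)\to\hat\nu(\xi)$. Poisson summation gives
$$V_{j+1}(\xi)=\sum_{l\in\mathbb Z}(W_jV_j)(\xi+lm_{j+1}),\qquad W_j(\xi)=s(\xi/m_{j+1})\hat\rho(\xi/m_j).\tag{8}$$

Let $0<\xi\le m_i/2$, $t_j=\xi/m_j$, $\Pi_j=\prod_{k=i}^jW_k(\xi)$ and $\Pi=\lim\Pi_j>0$. Dividing (8) by $\Pi_j$ and summing, we obtain
$$V_i(\xi)=\frac{\hat\nu(\xi)}{\Pi}-\sum_{j\ge i}\frac1{\Pi_j}\sum_{l\ne0}(W_jV_j)(\xi+lm_{j+1}),\tag{9}$$
where
$$|W_j(\xi+lm_{j+1})|=\frac{\kappa t_js(t_{j+1})}{\sinh\kappa|t_j+lq_j|}.\tag{10}$$
We call $|W_j(\xi+lm_{j+1})|/\Pi_j$ the *weight* of the term $(j,l)$.

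**Lemma 3** *If $\mu$ is not singular and $\varepsilon>0$, then $n$, $p_n$ and $R>0$ can be chosen so that $|\hat\nu(\xi)|\le\varepsilon$ for $|\xi|\ge R$.*

**Proof.** By Lebesgue's differentiation theorem, there are a compact interval $I$ and an open interval $J\supset I$ on which the singular part of $\mu$ has mass less than $\varepsilon\mu(I)/4$.

Let $p_n$ be the normalized restriction of $v_n$ to $I\cap\Lambda_n$. By (7), $\nu\le\mu/c_n$, where $c_n=m_n^{-1}\sum_{y\in I\cap\Lambda_n}v_n(y)\to\mu(I)$. By (5), $\nu(J)\to1$. So for large $n$ the singular part of $\nu$ has mass below $\varepsilon/2$. Apply the Riemann–Lebesgue lemma to the other part. ■

**Lemma 4** *If $q_j\ge3/2$ for $j\ge i$, then $\Pi\ge8/\cosh\kappa$, and the weights in (9) have sum at most $0.15$.*

**Proof.** We have $t_{i+k}\le\tau_k:=\frac12(\frac23)^k$. Hence $\Pi\ge\prod_{k\ge0}\hat\rho(\tau_k)\prod_{k\ge1}s(\tau_k)$. Evaluate the factors with $k\le4$, and use (1) for the rest. The second product exceeds $0.22$. The first exceeds $2.1\cdot10^{-7}$ for $\lambda=1$ and $4.6\cdot10^{-3}$ for $\lambda=2$. The corresponding values of $\cosh\kappa$ exceed $1.86\cdot10^8$ and $9600$. This proves the first claim.

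For $0\le t\le1/2$ and $q\ge3/2$, summing geometric series gives
$$\sum_{l\ne0}\frac1{\sinh\kappa|t+lq|}\le2.002\,e^{-\kappa/2}\,\frac{\cosh\kappa t}{\cosh\kappa}.$$
Use $\Pi_i=W_i(\xi)$ for $j=i$, and $\Pi_j\ge\Pi$ for $j>i$. Since $\tau_1=1/3$, $\tau_2=2/9$ and $\sum_{k\ge2}\tau_k=2/3$, the total weight is at most
$$1.001\,e^{-\kappa/2}\Big(1+\frac\kappa{12}\cosh\frac\kappa3+\frac\kappa6\cosh\frac{2\kappa}9\Big).$$
This is below $0.04$ for $\lambda=1$ and below $0.15$ for $\lambda=2$. ■

In the next two proofs, (9) shows that $V_j$ is small away from the multiples of $m_j$. This will contradict (8) at $\xi=m_j$, where $V_j(m_j)=1$.

**Proposition 5** *If $\liminf q_j>3/2$ and $q_j\not\to2$, then $\mu$ is singular.*

**Proof.** Suppose not, and take $\nu,R$ from Lemma 3. Put $\bar s=\limsup|s(1/q_j)|>0$ and $S=\hat\rho(1)\bar s$.

Call a frequency *resonant of order $n$ at level $j$* if its distance from $nm_j$ is less than $R$. Let $K$ be the upper limit, as $j\to\infty$, of the supremum of $|V_j|$ over nonresonant frequencies. It suffices to take this supremum over $[R,m_j/2]$.

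Let $i$ be large and $R\le\xi\le m_i/2$. The nonresonant terms in (9) contribute at most $0.15K+o(1)$. A resonant term has order $|n|\ge2$, since $|t_j+lq_j|\ge q_j-1/2$. For given $j$ and $|n|$ there is at most one such term, because $R\le\xi\le m_j/2$. For this term, (10) gives
$$|W_j|=(1+o(1))\frac{\hat\rho(n)}{|n|}\,t_js(t_{j+1}),$$
and resonance implies
$$t_js(t_{j+1})=\frac{q_j}{2\pi}\Big|\sin\frac{2\pi\xi}{m_{j+1}}\Big|\le|n|\,|s(1/q_j)|+\frac R{m_j}.$$

Fix $|n|$, and let $j$ be the first level at which it occurs. Since $\sum_{k>j}t_k\le2t_j$ and $s(t_{j+1})\ge0.41$, the sum of $t_ks(t_{k+1})$ over $k\ge j$ is at most $5.9\,t_js(t_{j+1})$. Thus all resonant terms together have weight at most
$$5.9\cdot1.001\,\hat\rho(2)\,\bar s\,\frac{\cosh\kappa}8+o(1)\le0.74S+o(1).$$
Hence $K\le0.15K+0.74S+C\varepsilon$, and $K\le0.88S+C\varepsilon$.

Now use (8) at $\xi=m_j$, along a subsequence with $|s(1/q_j)|\to\bar s$. This frequency is nonresonant at level $j+1$. The term $l=0$ has modulus tending to $S$. The other coefficients have moduli
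$$|s(1/q_j)|\,\frac{\hat\rho(1+lq_j)}{|1+lq_j|}\le\hat\rho(1+lq_j),$$
and their sum is at most $0.072$. Since $q_j$ stays away from $2$, the resonant ones have order $|n|\ge2$, and contribute at most $0.001S$. Therefore
$$S\le1.072K+0.001S\le0.95S+C\varepsilon.$$
The constant $C$ does not depend on $\varepsilon$, so this is a contradiction. ■

**Proposition 6** *If $q_j\to q\in(1,3/2]$, then $\mu$ is singular.*

**Proof.** Suppose not, and take $\nu$ from Lemma 3. Put $d=q-1$, $t_*=1-1/q\le1/3$, and
$$S=\hat\rho(1)|s(1/q)|\ge0.41\hat\rho(1)t_*.$$
Let $M(t)$ be the upper limit of $|V_j(\xi)|$ as $j\to\infty$ and $\xi/m_j\to t$. It is even, $1$-periodic and at most $1$. Writing $\|t\|$ for the distance to $\mathbb Z$, put
$$\widetilde M(t)=e^{\|t\|/d}M(t),\qquad K=\sup_{t\notin\mathbb Z}\widetilde M(t)<\infty.$$

*Case $0<t\le t_*$.* We pass to the limit in (9), now writing $t_k=tq^{-k}$ for $k\ge0$. We have
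$$\sum_{k\ge0}t_k\le1,\qquad \sum_{k\ge0}t_k^2\le\tfrac15,\qquad \sum_{k\ge1}t_k^2\le\tfrac1{10}.$$
By (1), the limit of $\Pi$ is at least $\exp(-\kappa^2/30-0.8)$. Also $|t_k+lq|>|l|$ for $l\ne0$. By (10), the total weight is at most $2.001\hat\rho(1)/\Pi\le0.21$.

Since $q+t_k<2$, an integer value $n=|t_k+lq|$ must be at least $3$. Each such $n$ occurs for at most one pair $(k,l)$. These terms have weight at most $t_*\Pi^{-1}\sum_{n\ge3}\hat\rho(n)/n\le0.001S$. As $e^{t/d}\le e$, we get
$$\widetilde M(t)\le0.58K+0.003S+C\varepsilon.\tag{11}$$

*Case $t_*<t\le1/2$.* Put $w(u)=|s(u)|\hat\rho(qu)$. By (8),
$$M(t)\le\sum_{u\in t+\mathbb Z}w(u)M(qu).$$
Multiply by $e^{t/d}$. Since $\|qu\|\ge t-d|u|$, a term with $qu\notin\mathbb Z$ becomes at most $Ke^{|u|}w(u)$.

If $qu=n\in\mathbb Z$, then $t\le|n|t_*$. Hence $|n|\ge2$, and the term is at most $e^{|n|}\hat\rho(n)|s(1/q)|$. The sum of these bounds over all $|n|\ge2$ is at most $0.002S$.

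For $t\ge1/3$,
$$\sum_ue^{|u|}w(u)\le0.42\sum_ue^{|u|}\hat\rho(u)\le\tfrac14.$$
For $t<1/3$, the term $u=t$ is at most $e^{-t}\widetilde M(qt)$. The other terms satisfy
$$\sum_{u\ne t}e^{|u|}w(u)\le t\sum_{u\ne t}e^{|u|}\hat\rho(u)/|u|\le0.06\,t,$$
and $e^{-t}/4+0.06t\le1/4$. Follow the points $t,qt,q^2t,\dots$ until they reach $[1/3,1/2]$, and induct backwards. Each integer $n$ occurs at most once along the way, because it determines the point modulo $1$. We obtain
$$\widetilde M(t)\le K/4+0.002S.\tag{12}$$

By (11) and (12), $K\le0.01S+C\varepsilon$. Finally, (8) at $\xi=m_j$ gives
$$S\le M(1/q)+\sum_{l\ne0}w(1/q+l)M(1+lq)\le3K+0.002S.$$
Here we used that an integer value of $1+lq$, with $l\ne0$, has modulus at least $2$. This is impossible for small $\varepsilon$. ■

### 3.2 Ratios that tend to two

In this subsection $\delta_j\to0$. By Remark 2 we may assume that $\delta^*=\sup|\delta_j|$ is as small as we please, and in particular that $1.95\le q_j\le2.05$. The constants $C$ below are absolute. Put
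$$\eta_j=m_{j+1}-2m_j=\delta_jm_{j+1}\in\mathbb Z,\qquad a_j=\sum_l(2/3)^{|j-l|}|\delta_l|.$$
Then $a_j\to0$, and $a_l\le(3/2)^{|j-l|}a_j$. For $p=1,2$, the $\ell^p$ norms over the indices $1,\dots,N$ satisfy
$$\|a\|_{p,N}\le5\|\delta\|_{p,N}+O(1).$$
From now on, $v_j$ denotes the step function that takes the value $v_j(y)$ on $[y,y+1/m_j)$ for each $y\in\Lambda_j$.

**Lemma 7** *For all $j,x,y$, we have $|v_j(y)/v_j(x)-1|\le Ca_j(1+m_j|x-y|)^{3/4}$.*

**Proof.** Let $\chi(t)=\sigma(t+\frac12)-\sigma(t-\frac12)$. Then $\sum_k\chi(t-k)=1$ and $|\chi_j(t)-\chi(t)|\le C|\delta_j|e^{-|t|}$. Summation by parts also gives
$$\mathrm{Lip}\Big(\sum_kw_k\chi(\cdot-k)\Big)\le1.003\sup_k|w_{k+1}-w_k|.\tag{13}$$

Let $\epsilon_j$ be the largest difference of $\log v_j$ between neighbouring nodes, so that $\epsilon_1=0$. While $\epsilon_j\le1/4$, Taylor expansion in (2) gives, for $z\in\Lambda_{j+1}$,
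$$\log v_{j+1}(z)=\sum_{y\in\Lambda_j}\chi(m_j(z-y))\log v_j(y)+O(\epsilon_j^2+|\delta_j|).$$
Hence $\epsilon_{j+1}\le1.003\epsilon_j/q_j+C(\epsilon_j^2+|\delta_j|)$. For small $\delta^*$, induction yields $\epsilon_{j+1}\le\frac23\epsilon_j+C|\delta_j|$. Thus $\epsilon_j\le Ca_j$ and $\|\log v_{j+1}-\log v_j\|_\infty\le Ca_j$.

Let $k\le j$ be the largest index with $m_k|x-y|\le1$, or let $k=1$ if there is none. With $X=2+m_j|x-y|$,
$$\Big|\log\frac{v_j(y)}{v_j(x)}\Big|\le C\sum_{l=k}^ja_l\le C\min\{a_jX^{2/3},\ \delta^*\log X\}.$$
The claim follows from $|e^u-1|\le|u|e^{|u|}$. ■

**Lemma 8** *Let $I$ be an interval of length $h\in[1/m_{i+1},1/m_i]$, and let $x\in I$. Uniformly as $i\to\infty$,*
$$\mu(I)=(1+o(1))\,h\,v_i(x).\tag{14}$$
*There are numbers $d_i$ with $\sum d_i^2\le C\sum\delta_i^2$ such that, for large $i$ and adjacent intervals $I,I'$ of length $h$,*
$$|\mu(I')/\mu(I)-1|\le C(a_i+d_i).\tag{15}$$

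**Proof.** By (5), (7) and Lemma 7,
$$\mu(I)=v_i(x)\big(\mu_i(I)+O(a_i/m_i)\big),$$
and the same holds for $I'$. Since $H_l\to\mathrm{id}$, formula (3) gives
$$H_i=\mathrm{id}+\sum_{l\ge i}\frac1{m_l}\sum_{n\ne0}\frac{\hat\rho(n)}{2\pi\mathrm in}T_{l+1}e_{nm_l}.$$

At the node $k/m_{l+1}$ we have $e_{nm_l}=(-1)^{nk}e_{-n\eta_l/2}$. For even $n$, Lemma 1(b) gives $T_{l+1}e_{nm_l}=e_{-n\eta_l/2}+O(|n\delta_l|)$. For odd $n$, we have $L_{m_{l+1}}e_{nm_l}=O(|n\delta_l|)$, because even and odd nodes carry equal mass. So there is a fixed smooth $1$-periodic function $b$ with
$$H_i(x)=x+\sum_{l\ge i}\frac{b(\eta_lx)}{m_l}+O(a_i/m_i).$$

Taking first differences proves (14), since $\sum_{l\ge i}\min(|\delta_l|,m_i/m_l)\to0$. Taking second differences proves (15), with
$$d_i=\sum_{l:\,\eta_l\ne0}|\delta_l|\min\Big\{\frac{m_i}{|\eta_l|},\frac{|\eta_l|}{m_i}\Big\}.$$

Let $B_k$ be the sum of $|\delta_l|$ over those $l$ with $2^k\le|\eta_l|<2^{k+1}$. Within this group $|\delta_l|$ is comparable to $2^k/m_l$, so $B_k$ is at most a constant times its largest term. Hence $\sum B_k^2\le C\sum\delta_l^2$. Also $d_i\le C\sum_kB_k\min(2^{-k}m_i,2^k/m_i)$, and Schur's test completes the proof. ■

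The next lemma shows that later cycles cannot erase the ripple created at cycle $i$. Fix a Schwartz function $\zeta$ such that $\hat\zeta$ is even, $0\le\hat\zeta\le1$, $\hat\zeta=1$ on $[-\frac12,\frac12]$, and $\hat\zeta=0$ outside $[-1,1]$. For $0<\tau\le1/400$ put
$$\psi(z)=\tau m_i\,\zeta(\tau m_i(x-z))\,e_{-m_i}(z),\qquad Z_i(x)=\int\psi\,d\mu.$$

**Lemma 9** *If $\tau$ is small enough, there are $c_0>0$ and $E_i\ge0$ such that*
$$\Big|\frac{Z_i(x)}{v_i(x)}-c_0\delta_i\big(1+e_{\eta_i}(x)\big)\Big|\le c_0E_i\qquad(x\in\mathbb R),$$
*and $\|E\|_{p,N}\le\frac12\|\delta\|_{p,N}+O(1)$ as $N\to\infty$, for $p=1,2$.*

**Proof.** *Step 1: an exact expansion.* Write $\langle u\rangle_j=m_j^{-1}\sum_{y\in\Lambda_j}u(y)$ and $\psi_j(y)=\int\psi\,d\nu_{j,y}$. By (3) and (5),
$$\int\psi\,d(\mu_l-\mu_{l+1})=\langle\theta_l\psi_{l+1}\rangle_{l+1}.$$
Also $\int\psi\,d\mu_l\to\int\psi=0$. With (7), this gives
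$$\frac{Z_i(x)}{v_i(x)}=\Big\langle\Big(\frac{v_i}{v_i(x)}-1\Big)\psi_i\Big\rangle_i+\sum_{l\ge i}\langle\theta_l\psi_{l+1}\rangle_{l+1}.\tag{16}$$

For $j\ge i$ put
$$A_j(y)=\int e_{-m_i}(z-y)\,d\nu_{j,y}(z),\qquad \Omega(y)=\tau m_i(1+\tau m_i|x-y|)^{-3}.$$
The tail estimate in (5) yields
$$\psi_j=\psi A_j+O(\tau m_i/m_j)\,\Omega,\qquad A_j=1+O(m_i/m_j),\qquad |A_j|\le1.\tag{17}$$

*Step 2: three properties of $A_j$.* The following hold uniformly in $y$ as $i\to\infty$.

(α) For fixed $j-i$, we have $A_j(y+1/m_j)-A_j(y)\to0$.

Let $U$ be translation by $h=1/m_j$. Since $L_{m_l}$ commutes with translations by $\Lambda_l$,
$$\|L_{m_l}Ug-UL_{m_l}g\|_\infty\le C\,\mathrm{Lip}(g)\,\mathrm{dist}(h,\Lambda_l).$$
Take $g=\sigma(m_j(\cdot-y))$. Telescoping and Lemma 1(a) give
$$\|T_{j+1}Ug-UT_{j+1}g\|_\infty\le C\sum_{l>j}\Big(\frac{m_l}{m_j}\Big)^{1/100}\min\Big\{\frac{m_j}{m_l},\ \Big|1-\frac{2^{l-j}m_j}{m_l}\Big|\Big\}\to0.$$
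Integration by parts and the tail estimate now prove (α).

(β) We have $A_i(y)\to0$.

By (7), $A_i(y)$ is an average of $e_{-m_i}(z-y)A_{i+1}(z)$ over the nodes $z=k/m_{i+1}$ near $y$. Even and odd $k$ carry equal mass in this average. Since $e_{-m_i}(z)=(-1)^ke_{\eta_i/2}(z)$ and $\eta_i=o(m_i)$, the claim follows from (α).

(γ) We have $|A_{i+1}(y)-A|\le0.15A+o(1)$, where $A=\hat\rho(\frac12)\prod_{k\ge2}\hat\phi(2^{-k})$.

Apply (9) and Lemma 4 to $\nu_{i+1,y}$, at level $i+1$ and frequency $m_{i+1}/2=m_i+o(m_i)$. The corresponding product $\Pi$ tends to $A$, which proves (γ).

Put $c_0=\hat\rho(1)A$. By (1), $A\ge\hat\rho(\frac12)\exp(-\kappa^2/72-2/3)\ge90/\cosh\kappa$. Hence
$$c_0\ge90\,\hat\rho(2).\tag{18}$$

*Step 3: errors that are small with $\tau$.* By (17) and (β), $|\psi_i|\le(C\tau+o(1))\Omega$. By Lemma 7, the first term in (16) is therefore at most $(C\tau^{1/4}+o(1))a_i$.

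In the remaining sum, replace $\psi_{l+1}$ by $A_{l+1}(y_l)\psi$, where $y_l$ is a node of $\Lambda_{l+1}$ nearest to $x$. By (4) and (17), the $l$th error is $O(|\delta_l|m_i/m_l)$. For fixed $l-i$ and $\tau$, property (α) improves this to $(C\tau+o(1))|\delta_l|m_i/m_l$. Since $|\delta_l|m_i/m_l\le0.8^{l-i}a_i$, the total error is at most $(C\tau+o(1))a_i$.

*Step 4: the main term.* Poisson summation gives
$$\langle e_{nm_l}\psi\rangle_{l+1}=\sum_{\xi\in nm_l+m_{l+1}\mathbb Z}\hat\zeta\Big(\frac{\xi-m_i}{\tau m_i}\Big)e_{\xi-m_i}(x).$$
At most one term is nonzero. Say that $(l,n)$ is *visible from $i$* if some $\xi$ in this sum lies in the band $[(1-\tau)m_i,(1+\tau)m_i]$.

For large $i$, the pairs $(i,1)$ and $(i,-1)$ give $\xi=m_i$ and $\xi=m_i+\eta_i$. Their contribution is
$$A_{i+1}(y_i)\,\hat\rho(1)\,s(1/q_i)\big(1+e_{\eta_i}(x)\big).$$
Since $s(1/q_i)=(1+o(1))\delta_i$, property (γ) shows that this differs from the asserted main term by at most $(0.3+o(1))c_0|\delta_i|$. By (4), the pairs $(i,n)$ with $|n|\ge2$ contribute at most $2.1\hat\rho(2)|\delta_i|$.

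*Step 5: later cycles.* Let $l>i$. The pairs $(l,\pm1)$ are not visible from $i$. The bands with $i<l$ are disjoint and lie in $(0,0.27m_{l+1})$. So, for given $l$ and $n\ge2$, at most one of $(l,\pm n)$ is visible from any $i<l$, and that $i$ is unique. For such a pair,
$$|s(n/q_l)|=\frac{\xi\,s(\xi/m_{l+1})}{nm_l}\in\Big[\frac{m_i}{2nm_l},\ \frac{1.01\,m_i}{nm_l}\Big].$$

Fix $n\ge2$. Let $l(i)$ be the first $l>i$ for which one of $(l,\pm n)$ is visible from $i$, when there is one. By the last display and (4), the sum of $|s(n/q_l)|$ over all such $l$ is at most
$$5\min\{|\delta_{l(i)}|,\ m_i/m_{l(i)}\}.$$
The map $i\mapsto l(i)$ is injective. Use the first bound when $l(i)\le N$, and the second when $l(i)>N$. The resulting sequence has $\|\cdot\|_{p,N}$ norm at most $5\|\delta\|_{p,N}+C$.

Multiply by $\hat\rho(n)$ and sum over $n\ge2$. By (18), the errors of Steps 3 to 5, divided by $c_0$, have norm at most
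$$\Big(0.3+\frac{7.2}{90}+C\tau^{1/4}+o(1)\Big)\|\delta\|_{p,N}+O(1).$$
A small choice of $\tau$ finishes the proof. ■

## 4 Main Results

Recall that $Tf=\lim_rL_{m_r}\cdots L_{m_1}f$. Lemma 1(b), applied to a Steklov mean of $f$, gives $\|Tf-f\|_\infty\le C\omega_1(f,1/m_1)$. Our standing assumption is
$$\liminf_{i\to\infty}q_i>3/2,\qquad\text{or}\qquad q_i\text{ converges to a limit greater than }1.\tag{H}$$

The first theorem is the dichotomy.

**Theorem 10** *Assume (H), and let $f\in C_B(\mathbb R)$.*

*(i) If $\sum\delta_i^2=\infty$, then $Tf$ has locally bounded variation and $(Tf)'=0$ almost everywhere. If $f$ is also nondecreasing and nonconstant, then $Tf$ is strictly increasing.*

*(ii) If $\sum\delta_i^2<\infty$, then $Tf$ is locally absolutely continuous, and $(Tf)'\in L^p_{\mathrm{loc}}$ for every $p<\infty$.*

**Proof.** By Remark 2, the assertions about $(Tf)'$ reduce to the corresponding ones about $\mu$.

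(i) By Propositions 5 and 6, we may assume that $\delta_i\to0$.

We use the following form of the Littlewood–Paley inequality, a case of the vector-valued Calderón–Zygmund theorem [4]. If $k$ is a Schwartz function with integral zero and $(m_i)$ is lacunary, then
$$g\mapsto\Big(\sum_i|m_ik(m_i\,\cdot)*g|^2\Big)^{1/2}$$
is of weak type $(1,1)$. Mollification and Fatou's lemma extend this to finite measures. Take $k(t)=\tau\zeta(\tau t)e_1(t)$, and apply the result to the restriction of $\mu$ to $[-1,2]$. The rest of $\mu$ contributes $O(1/m_i)$ on $[0,1]$. Therefore
$$\sum_i|Z_i(x)|^2<\infty\quad\text{for almost every }x\in[0,1].\tag{19}$$

Let $S_N=\sum_{i\le N}\delta_i^2\to\infty$. Among the indices with a given nonzero value of $\eta_i$, the numbers $|\delta_i|$ decrease geometrically. Hence
$$\int_0^1\Big|\sum_{i\le N}\delta_i^2e_{\eta_i}\Big|^2\le C\sum_{i\le N}\delta_i^4=o(S_N^2).$$
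Along a subsequence, $\sum_{i\le N}\delta_i^2|1+e_{\eta_i}(x)|^2\sim2S_N$ for almost every $x$. Since $\sqrt2>1/2$, Lemma 9 gives
$$\sum_i|Z_i(x)/v_i(x)|^2=\infty\quad\text{almost everywhere.}$$
By (14), $v_i(x)\to H'(x)$ wherever this derivative exists. Comparison with (19) forces $H'=0$ almost everywhere.

Now let $f$ be nondecreasing and nonconstant. By (2), the function $g=L_{m_{j-1}}\cdots L_{m_1}f$ has a positive derivative for $j\ge2$. Taking $j$ large in (5) shows that $dTf=dT_jg$ gives positive mass to any prescribed interval.

(ii) Let $u_n$ be the average density of $\mu$ on the dyadic subintervals of $[0,1]$ of length $2^{-n}$. On the two halves of such an interval, $u_{n+1}=u_n(1\pm\gamma)$ for some $\gamma$. By (15), $|\gamma|\le C(a_i+d_i)$ for large $n$, where $1/m_{i+1}<2^{-n-1}\le1/m_i$. Consequently, for $1<p<\infty$,
$$\int u_{n+1}^p\le\big(1+C_p(a_i+d_i)^2\big)\int u_n^p.$$
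Each $i$ occurs for at most two values of $n$, and $\sum(a_i+d_i)^2<\infty$. So $(u_n)$ is bounded in $L^p$, and $\mu$ has a density in $L^p$. ■

The second theorem decides when global smoothness is preserved.

**Theorem 11** *Assume (H). There is a constant $C$ such that*
$$\omega_1(L_{m_r}\cdots L_{m_1}f,h)\le C\,\omega_1(f,h)\qquad(f\in C_B(\mathbb R),\ r\in\mathbb N,\ h>0)\tag{20}$$
*if and only if $\sum|\delta_i|<\infty$. In that case $Tf\in C^1(\mathbb R)$ for every $f\in C_B(\mathbb R)$.*

**Proof.** *Sufficiency.* Suppose that $\sum|\delta_i|<\infty$. By (4) and Lemma 1(a), the iterates multiply Lipschitz constants by a bounded factor. A Steklov mean $g$ of $f$ satisfies $\|f-g\|_\infty\le\omega_1(f,h)$ and $\mathrm{Lip}(g)\le\omega_1(f,h)/h$. The iterates are contractions in the uniform norm, so (20) follows.

Let $u_j$ be the step function formed from the values of $D_jL_{m_{j-1}}\cdots L_{m_1}f$ on $\Lambda_j$, and let $\epsilon_j$ be the supremum of its jumps. The $u_j$ are uniformly bounded. For large $j$, (2) and (13) give
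$$\epsilon_{j+1}\le\tfrac23\epsilon_j+C_f|\delta_j|,\qquad \|u_{j+1}-u_j\|_\infty\le C_f(\epsilon_j+|\delta_j|).$$
Thus $u_j$ converges uniformly to a continuous function. Integration identifies this function with $(Tf)'$.

*Necessity.* Suppose that (20) holds and $\sum|\delta_i|=\infty$. Applying (20) to truncations of $\mathrm{id}$ shows that $H$ is Lipschitz. Propositions 5 and 6 then give $\delta_i\to0$, so Section 3.2 applies. Put $M=\|H'\|_\infty>0$. All integrals below are over $[0,1]$.

Choose a translated Fejér kernel $P_0$ with $\int P_0H'\ge0.99M$. Call $i$ *good* if $E_i\le0.6|\delta_i|$ and $|\eta_i|>\deg P_0$. By Lemma 9, the indices failing the first condition carry at most $5/6$ of $\sum_{i\le N}|\delta_i|$, up to a constant. Those failing the second have a finite sum. So $\sum|\delta_i|$ diverges over the good indices.

Let $i$ be large and good. Let $P\ge0$ be a trigonometric polynomial of mean $1$ and degree at most $\tau m_i/2$, and suppose that
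$$\int PH'\ge0.99M,\qquad |\hat P(\eta)|\le\tfrac14\quad(|\eta|>\deg P_0).\tag{21}$$
By (14), $v_i(x)$ differs by $o(1)$ from the mean of $H'$ over $[x,x+1/m_i]$. In particular $v_i\le M+o(1)$. Bernstein's inequality gives $\|P'\|_1\le\pi\tau m_i$. Therefore
$$\int P\,|M-v_i|\le(0.01+\pi\tau)M+o(1)\le0.02M.$$
The bound on the degree of $P$ gives $\int PH'e_{-m_i}=\int PZ_i$. By Lemma 9,
$$\operatorname{sgn}(\delta_i)\int PH'\cos(2\pi m_ix)\,dx\ge c_0M|\delta_i|\,(0.75-0.6-2.6\cdot0.02)\ge0.09\,c_0M|\delta_i|.$$

Multiply $P$ by $1+\frac12\operatorname{sgn}(\delta_i)\cos2\pi m_ix$. The product is nonnegative, has mean $1$ and has degree at most $2m_i$. Its three spectral blocks are disjoint, so it again satisfies (21). The integral against $H'$ has increased by at least $0.04c_0M|\delta_i|$.

Choose $Q$ with $2m_i\le\tau m_{i+Q}/2$ for all $i$. In some residue class modulo $Q$, the good indices still have a divergent sum of $|\delta_i|$. Start from $P_0$, and repeat the multiplication along the large good indices of this class. Then $\int PH'\to\infty$, contradicting $\int PH'\le M$. ■

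Exact doubling postpones the singularity by two derivatives.

**Theorem 12** *Suppose that $m_{i+1}=2m_i$ for all large $i$, and let $f\in C_B(\mathbb R)$. Then $Tf\in C^2(\mathbb R)$, the function $(Tf)''$ has locally bounded variation, and $(Tf)'''=0$ almost everywhere. In particular, $Tf\in C^3(\mathbb R)$ only if $Tf$ is constant.*

**Proof.** After discarding finitely many widths and rescaling, we may take $m_i=2^{i-1}$. The process is then a stationary subdivision scheme. So $Tf=\sum_kf(k)\varphi(\cdot-k)$, where
$$\hat\varphi(t)=\prod_{j\ge1}a(2^{-j}t),\qquad a(t)=\frac12\sum_k\phi(k/2)e_{-t}(k).$$

Put $c_k=\sigma(\frac{k+1}2)-\sigma(\frac k2)$. These numbers decrease strictly for $k\ge0$, and $c_{-1-k}=c_k$. Hence the numbers
$$b_{\pm k}=2\sum_{n\ge0}(-1)^nc_{k+n}\qquad(k\ge0)$$
are positive. They satisfy $b_k+b_{k+1}=2c_k$ and $\sum b_k=1$. Since $2\phi(k/2)=c_{k-2}+c_{k-1}+c_k+c_{k+1}$, we get
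$$a(t)=\cos(2\pi t)\cos^2(\pi t)B(t),\qquad B(t)=\sum_kb_ke_{-t}(k).$$
Thus $\hat\varphi(t)=s(t)s(t/2)^2\hat\beta(t)$. Here $\beta$ is the law of $\sum_{j\ge1}2^{-j}X_j$, where the $X_j$ are independent with law $(b_k)$.

Poisson summation also gives
$$B(t)=\frac{2\kappa}\pi\tan(\pi t)\sum_{l\in\mathbb Z}\frac1{\sinh2\kappa(t+l)}.$$
The last sum has negative derivative on $(0,1)$ and vanishes at $1/2$. So $B>0$ on $[0,1/2]$, and $\hat\beta(2^n)=\prod_{j\ge1}B(2^{-j})>0$ for all $n\ge0$. Hence $\beta$ is not absolutely continuous.

A convergent sum of independent discrete random variables has a law of pure type [9]. This law has no atoms when the product of the largest point masses is zero [11]. Therefore $\beta$ is singular and has no atoms.

The distributional derivative $\varphi'''$ is a finite linear combination of translates of $\beta$. So $(Tf)'''$ is a locally finite singular measure without atoms, which proves the theorem. ■

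The dichotomy passes to the normalized operators of [2] on an interval.

**Corollary 13** *Assume (H). Let $f\in C[a,b]$, and suppose that $\lceil m_ia\rceil\le\lfloor m_ib\rfloor$ for all $i$. Let*
$$\mathcal L_mf=L_m(f1_{[a,b]})/L_m1_{[a,b]},$$
*which is $G_mf$ for $\lambda=1$ and $F_mf$ for $\lambda=2$. Then $\mathcal L_{m_r}\cdots\mathcal L_{m_1}f$ converges locally uniformly on $(a,b)$. The limit has zero derivative almost everywhere if $\sum\delta_i^2=\infty$. It is locally absolutely continuous on $(a,b)$ if $\sum\delta_i^2<\infty$.*

**Proof.** Let $f_1=f$ and $f_{j+1}=\mathcal L_{m_j}f_j$, all extended by zero. Put $R_j=f_{j+1}-L_{m_j}f_j$, so that $\|R_j\|_\infty\le2\|f\|_\infty$. On $[a,b]$ we have $R_j=f_{j+1}(1-L_{m_j}1_{[a,b]})$. Hence $|R_j|+|R_j'|\le Ce^{-cm_j}$ on each compact subinterval of $(a,b)$. Moreover
$$f_{r+1}=L_{m_r}\cdots L_{m_1}f_1+\sum_{j\le r}L_{m_r}\cdots L_{m_{j+1}}R_j.$$

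Fix a compact interval $J\subset(a,b)$. By (6), the $j$th summand is $O(e^{-cm_j})$ on $J$, uniformly in $r$. So the limit exists and equals $Tf_1+\sum_jT_{j+1}R_j$. By (5), the variation of $T_{j+1}R_j$ on $J$ is also $O(e^{-cm_j})$.

Each term has the same type as $\mu$, singular or absolutely continuous, by Remark 2. Both properties persist under convergence in variation. ■

**Example 14** The limit has zero derivative almost everywhere when the widths are the Fibonacci numbers, or $m_i=\lfloor q^i\rfloor$ with $q>1$ and $q\ne2$, from a large enough index on. For $m_i=2^i+1$, the limit is $C^1$ and (20) holds. For $m_i=i2^i$, the limit is locally absolutely continuous but (20) fails. For $m_i=\lfloor2^ie^{i^\gamma}\rfloor$ with $0<\gamma<1$, case (i) of Theorem 10 occurs exactly when $\gamma\ge1/2$.

**Remark 15** The ripple of one cycle has size of order $\hat\rho(1)$, which is about $10^{-7}$ for $\lambda=1$ and $10^{-3}$ for $\lambda=2$. The singularity would therefore be hard to see numerically. The numerical inequalities in Section 3 were checked only for these two activation functions. Nonconvergent ratios with $\liminf q_i\le3/2$ are not covered, and we leave that case open.
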